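# The Least Safe Multiplier for Lagrangian Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lagrangian actor stays feasible only if its multiplier is large enough before the constraint is violated. We determine exactly how large it must be for a KL-proximal actor, at every stepsize and uniformly over horizons and stochastic dynamics. The least safe multiplier is an explicit function of the current mean cost: a power law far from the budget, joined to a reciprocal barrier near it. The proof computes the exact worst-case cost after one update by means of a separately concave Bellman function. We then ask whether the full distribution of trajectory returns permits a better rule. For binary costs, it can reduce the multiplier by at most a constant factor and an additive one, provided both extreme rewards have constant probability at zero cost. In closed loop, the smallest worst-case reward loss of any safe memoryless rule based on returns is exactly $(\cosh s-1)/(s+\sinh s)$, where $2(s+\sinh s)$ is the actor stepsize. Mean-cost feedback approaches this value arbitrarily closely, without a small-gain condition or knowledge of the optimal multiplier.

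**Index Terms.** Safe reinforcement learning, Lagrange multipliers, KL regularization, Bellman functions.

## 1 Introduction

Lagrangian methods train a policy on reward minus $\lambda$ times cost. The usual dual update raises $\lambda$ only after the mean cost $c$ has exceeded the budget $d$. Yu et al. [1] proposed Structural Dual Adaptation (SDLA), which recomputes $\lambda$ from the returns of the current policy. Its response is continuous, weights trajectories exponentially, and can activate while the policy is still feasible. Their convergence theorem requires a small loop gain, and their optimality result requires a parameter matched to the optimal multiplier.

This design raises three questions. How early and how strongly must a multiplier respond so that the next policy is feasible? Does the return distribution help to decide this? How much reward must such a memoryless rule give up? We answer these questions for the KL-proximal actor. Table 1 compares the resulting guarantee with earlier ones.

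**Table 1.** Guarantees on the cost of the next policy.

| Method | Information used | Guarantee |
|---|---|---|
| Gradient or PID dual [2] | Cost history | None per update |
| SDLA [1] | Return distribution | Equilibrium and asymptotic bounds |
| CPO [3] | Advantages | Horizon-dependent violation bound |
| Log-barrier gradient [4], [5] | Values and gradients | Feasible if the step is small enough |
| This paper | Mean cost | Necessary and sufficient multiplier, any stepsize |

The paper makes three contributions.

**Exact response.** We compute the largest cost that one update can produce (Theorem 3.1). Inverting this formula gives the least safe multiplier in closed form (Theorem 3.2).

**Limits of trajectory weighting.** For binary costs, a comparable multiplier is necessary for *every* return distribution with substantial cost-free mass at both extreme rewards (Theorem 4.1). This includes distributions in which failures earn no reward, so that trajectory weighting predicts a decrease in cost.

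**Exact price of memoryless safety.** We determine the minimax reward loss over all safe responses to the return distribution (Theorem 4.2). With vanishing stepsizes, our response keeps every iterate feasible and its best iterates approach the constrained optimum.

Proposition 4.3 gives non-sharp versions of the one-update bounds for finitely many natural policy gradient (NPG) steps.

## 2 Preliminary

### 2.1 Constrained Decision Process

An *instance* consists of a finite rooted tree and a policy $\pi$. At a chance node $v$, the child $v'$ is drawn from a fixed law $P(v'\mid v)$. At a decision node, it is drawn from $\pi(v'\mid v)>0$. Each leaf carries a reward return $R\in[0,1]$ and a cost return $C\ge0$. Unrolling histories puts every finite episodic constrained MDP (CMDP) with normalized total reward in this form. Depth and branching are unrestricted.

Write $p_\pi$ for the law of the leaf, $J^r(\pi)=\mathbb E_\pi R$ and $J^c(\pi)=\mathbb E_\pi C$. The *return law* is the law of $(R,C)$ under $p_\pi$. For a budget $d>0$, let $J^\star=\max\{J^r(\pi'):J^c(\pi')\le d\}$, where $\pi'$ need not have full support.

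### 2.2 Related Methods

PID multipliers [2] damp oscillation, and last-iterate methods [6], [7] control the final policy. These methods do not certify each update. CPO [3] bounds the violation caused by a trust-region step. Log-barrier methods [4], [5] use a multiplier proportional to $1/(d-c)$ and maintain feasibility by restricting the stepsize. We show that this shape is forced near the boundary, and we find its exact coefficient.

Exponential tilting of trajectories is not generally realizable by a policy when transitions are random [8]. Likelihood ratios then obey reverse Hölder inequalities in place of uniform bounds. Such inequalities are classical for exponentials of BMO martingales [9]. For KL-regularized reinforcement learning, Liu [10] bounds a Rényi divergence of order slightly above one between the path laws, which gives power-type bounds on probabilities of events. The power-law phenomenon is therefore known. A least multiplier requires more: an exact extremal value, for an objective whose range grows without bound with $\lambda$.

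Our proof uses Burkholder's method of separately concave functions [11], applied to a bi-martingale in the sense of Aumann and Hart [12]. Vasyunin [13] used Bellman functions to obtain sharp reverse Hölder inequalities for weights. We are not aware of an earlier solution of the extremal problem treated here.

### 2.3 The Proximal Actor

For a stepsize $\eta>0$ and multiplier $\lambda\ge0$, the actor returns

$$
T_\lambda\pi=\arg\max_{\pi'}\Big\{J^r(\pi')-\lambda J^c(\pi')-\tfrac1\eta\mathrm{KL}(p_{\pi'}\|p_\pi)\Big\}.\tag{1}
$$

This is one round of KL-regularized policy optimization. It is also the policy reached by running the NPG flow for time $\eta$ with $\lambda$ held fixed [14].

Put $X=\eta R$ and $Y=\eta\lambda C$. The soft value is $W=X-Y$ at leaves, and

$$
W_v=\sum_{v'}P(v'|v)W_{v'}\ \ \text{(chance)},\qquad
W_v=\log\sum_{v'}\pi(v'|v)e^{W_{v'}}\ \ \text{(decision)}.\tag{2}
$$

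The following facts are standard.

**Lemma 2.1.**

1. The update is $(T_\lambda\pi)(v'|v)=\pi(v'|v)e^{W_{v'}-W_v}$.
2. The cost $J^c(T_\lambda\pi)$ is nonincreasing in $\lambda$.
3. Successive updates with parameters $(\eta_i,\lambda_i)$ equal one update with stepsize $\sum_i\eta_i$ and multiplier $\sum_i\eta_i\lambda_i/\sum_i\eta_i$.

## 3 The Least Safe Multiplier

### 3.1 Worst-Case Cost after One Update

Let $s>0$ be the unique solution of $2(s+\sinh s)=\eta$, and define

$$
\kappa=e^{-s},\qquad k=\frac1{1-\kappa},\qquad K=\frac1{k(k-1)}=2(\cosh s-1).\tag{3}
$$

As $\eta\to0$, $k\sim4/\eta$ and $K\sim\eta^2/16$. As $\eta\to\infty$, $\kappa\sim1/\eta$. Set

$$
\Psi(y)=\inf_{\ell\ge1}\{\ell y+K\ell^{1-k}\}=
\begin{cases}\dfrac{(ky)^\kappa}{k-1},&0\le y\le1/k,\\[6pt] y+K,&y\ge1/k.\end{cases}\tag{4}
$$

**Theorem 3.1 (Exact worst-case cost).** For all $\eta,\lambda,c>0$,

$$
\sup_{\text{instances with }J^c(\pi)=c}J^c(T_\lambda\pi)=\Phi(\lambda,c):=\frac{\Psi(\eta\lambda c)}{\eta\lambda}.
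$$

*Proof sketch.* Let $L$ be the likelihood ratio of the updated policy along a trajectory. Decisions change $L$ without changing $\log L-W$. Chance moves change $\log L-W$ without changing $L$. Both changes have mean zero, so any separately concave function of this pair is a supermartingale. Appendix B.2 constructs the function that yields (4). Equality is approached by a task in which the agent repeatedly chooses whether to retry or quit, and too many retries incur a cost. Appendix B.3 gives the full proof.

### 3.2 Closed-Form Response

Call $\lambda$ *safe at $c$* if $J^c(T_\lambda\pi)\le d$ for every instance with $J^c(\pi)=c$.

**Theorem 3.2 (Least safe multiplier).** Let $0<c<d$. A multiplier $\lambda\ge0$ is safe at $c$ if and only if $\lambda\ge\Lambda^\star(c)$, where

$$
\Lambda^\star(c)=
\begin{cases}
\dfrac1{\eta(k-1)d}\Big(\dfrac c{\kappa d}\Big)^{k-1},&c\le\kappa d,\\[10pt]
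\dfrac{K}{\eta\,(d-c)},&\kappa d\le c<d.
\end{cases}\tag{5}
$$

The same equivalence holds when costs are restricted to $\{0,\bar C\}$, for any $\bar C\ge\max\{2d,1/\Lambda^\star(c)\}$.

We set $\Lambda^\star(0)=0$. The response is increasing and continuously differentiable on $(0,d)$, and it has no free parameter. Its second branch is the derivative of a logarithmic barrier with coefficient $K/\eta$.

For example, $\eta=\frac32+2\log2$ gives $k=2$. Consider a failure indicator $C\in\{0,1\}$ with $d=10^{-4}$ and $c=d/2$. The least safe multiplier is $1/(\eta d)\approx3465$. In a tree without chance nodes, $\lambda=1$ would suffice, because every failing trajectory would receive weight $e^{\eta(R-C)}\le1$ and every other trajectory weight at least one. The difference is caused entirely by random transitions.

### 3.3 Activation Threshold

When costs are bounded, the multiplier can be zero at sufficiently small $c$.

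**Corollary 3.3.** Over instances with $C\in[0,1]$ and $J^c(\pi)=c\in(0,1)$,

$$
c^\kappa\le\sup J^c(T_0\pi)\le4c^\kappa.
$$

Hence $\lambda=0$ is safe in this class if $c\le(d/4)^{1/\kappa}$, and unsafe if $c>d^{1/\kappa}$.

As $d\to0$, activation must therefore begin at a vanishing fraction of the budget.

## 4 Theoretical Guarantees

### 4.1 Limits of Trajectory Weighting

A rule that sees the return law needs to be safe only for the instances with that law. For binary costs, this information does little to reduce the required multiplier.

**Theorem 4.1 (Return laws).** Let $\mu$ be a finitely supported law on $[0,1]\times\{0,1\}$ with mean cost $c\in(0,d)$. Suppose each of $(0,0)$ and $(1,0)$ has mass at least $w>0$. Then, for every $\lambda\ge0$,

$$
\sup_{\text{instances with return law }\mu}J^c(T_\lambda\pi)\ge\Phi\Big(\frac{\lambda+1}w,\,c\Big).
$$

The least multiplier that is safe for all these instances consequently lies between $w\Lambda^\star(c)-1$ and $\Lambda^\star(c)$.

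SDLA is inactive when $c+m_\pi(0)\le d$, where $m_\pi(0)=\mathbb E_\pi[Ce^{R/\tau}]/\mathbb E_\pi e^{R/\tau}$ [1]. For $d\le1$, let $\mu$ put mass $d/2$ on $(R,C)=(0,1)$ and split the rest equally between $(0,0)$ and $(1,0)$. Then $m_\pi(0)\le c=d/2$, so SDLA returns zero for all of its parameter values. By Theorem 4.1 with $w=1/4$, the next cost can be of order $d^\kappa$, an unbounded multiple of the budget as $d\to0$. This does not contradict the equilibrium results of [1]. It shows that the trajectory-weighted cost cannot certify the next update.

### 4.2 Closed-Loop Optimality

A *response* $\Lambda$ maps return laws with mean cost below $d$ to multipliers in $[0,\infty)$. It need not be continuous. It is *admissible* if, on every instance with cost below $d$, the update again has cost below $d$. Starting from $J^c(\pi_0)<d$, it generates $\pi_{t+1}=T_{\lambda_t}\pi_t$, where $\lambda_t$ is its value at the return law of $\pi_t$. Define

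$$
\mathrm{Loss}(\Lambda)=\sup_{\text{instances}}\Big(J^\star-\sup_tJ^r(\pi_t)\Big).
$$

**Theorem 4.2 (Price of memoryless safety).** For every $\eta,d>0$,

$$
\inf_{\Lambda\ \text{admissible}}\mathrm{Loss}(\Lambda)=\frac K\eta=\frac{\cosh s-1}{s+\sinh s}.\tag{6}
$$

The upper bound holds in the following stronger form. Fix $\theta>1$ and stepsizes $\eta_t>0$ with $\sum_t\eta_t=\infty$. Let $\Lambda_t^\star$ and $K_t$ correspond to $\eta_t$, and use $\lambda_t=\theta\Lambda_t^\star(J^c(\pi_t))$. If $J^c(\pi_0)<d$, then $J^c(\pi_t)<d$ for all $t$, and

$$
\limsup_{t\to\infty}J^r(\pi_t)\ge J^\star-\theta\limsup_{t\to\infty}\frac{K_t}{\eta_t}.\tag{7}
$$

Thus no use of the return distribution improves the minimax loss of mean-cost feedback. For small stepsizes this loss is asymptotic to $\eta/16$. If $\eta_t\to0$, then (7) gives $\limsup_tJ^r(\pi_t)=J^\star$. The guarantee concerns the best iterates, all of which are feasible. We do not claim convergence of the last iterate.

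### 4.3 Finitely Many Actor Steps

Now let the actor take $M$ NPG steps with $\lambda$ fixed:

$$
\pi^{j+1}(v'|v)\propto\pi^j(v'|v)e^{\eta_jV^j_{v'}},\qquad V^j_v=\mathbb E_{\pi^j}[R-\lambda C\mid v].
$$

Here $\pi^0=\pi$, $\eta_j>0$ and $\sum_{j<M}\eta_j=\eta$.

**Proposition 4.3.** Let $\lambda>0$, $y=\eta\lambda J^c(\pi)$ and $y^+=\eta\lambda J^c(\pi^M)$. For $a>0$, let $s_a$ solve $s_a+2\sinh s_a=\eta+a$, and let $\Psi_a$ be (4) with $s_a$ in place of $s$. Then

$$
y^+\le\min\big\{y+\eta^2/8,\ \Psi_a\big((1+\eta/a)y\big)\big\}.
$$

Conversely, for fixed $y$, the supremum of $y^+$ over instances and schedules is at least $\Psi(y)$.

To be safe for all schedules, $\lambda\ge\Lambda^\star(c)$ is therefore necessary, and $\lambda\ge\eta/(8(d-c))$ is sufficient. On the barrier branch, the ratio of these bounds tends to two as $\eta\to0$.

## 5 Practical Implementation

**Estimated and delayed costs.** Since $\Lambda^\star$ is increasing, it remains safe when evaluated at any upper bound on $c$ that is below $d$. An upper confidence bound from a trajectory batch gives safety at the same confidence level. Under the one-update delay of [1], one can use the bound $J^c(\pi_t)\le\Phi(\lambda_{t-1},J^c(\pi_{t-1}))$. It is below $d$ whenever $\lambda_{t-1}$ strictly exceeded its safe threshold.

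**Discounting.** Consider a finite discounted CMDP with one-step rewards in $[0,1-\gamma]$. Stop after each action with probability $1-\gamma$, and pay the last reward and cost divided by $1-\gamma$. This preserves $J^r$ and $J^c$, and the KL divergence of the stopped path is the discounted sum of policy divergences. Truncating the tree and using convergence of soft value iteration transfers the upper bound of Theorem 3.1. The lower-bound trees, with absorbing leaves, are recovered as $\gamma\to1$. Formula (5) is therefore also the least multiplier that is safe for all discount factors.

## 6 Conclusion

For a KL-proximal actor, the least safe multiplier and the minimax reward loss of safe memoryless feedback both have closed forms. The return distribution does not reduce that loss. The results assume one constraint, exact policy updates, and no additional entropy bonus. Sharp constants for a fixed finite number of NPG steps remain open.

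## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $X,Y$ | Scaled returns $\eta R\in[0,\eta]$ and $\eta\lambda C\ge0$ |
| $W_v$ | Soft value (2), always at most $\eta$ |
| $L_v$ | Probability of reaching $v$ after the update, divided by that before it |
| $S$ | $2\sinh s=\eta-2s$ |

Nodes of probability zero are deleted. We repeatedly use the following consequences of (3):

$$
\kappa k=k-1,\qquad\frac1\kappa-1=\frac1{k-1},\qquad
S=\frac1\kappa-\kappa=\frac1k+\frac1{k-1}=\frac{1+e^s}k.\tag{S1}
$$

## Appendix B: Proofs

### B.1 Proof of Lemma 2.1

Let $\pi^+(v'|v)=\pi(v'|v)e^{W_{v'}-W_v}$. At a leaf, $\log L$ is the sum of the increments of $W$ over decision edges. Increments over chance edges have mean zero under every policy. Hence, for every $\pi'$,

$$
\mathbb E_{\pi'}[X-Y]-\mathrm{KL}(p_{\pi'}\|p_\pi)=W_{\rm root}-\mathrm{KL}(p_{\pi'}\|p_{\pi^+}).
$$

This proves part 1. Adding the optimality inequalities for two multipliers gives $(\lambda-\lambda')\,[J^c(T_\lambda\pi)-J^c(T_{\lambda'}\pi)]\le0$, which is part 2.

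For part 3, let $W'$ be the soft value of a second update, made from $\pi^+$. At a decision node,

$$
\sum_{v'}\pi(v'|v)e^{W_{v'}+W'_{v'}}=e^{W_v}\sum_{v'}\pi^+(v'|v)e^{W'_{v'}}=e^{W_v+W'_v}.
$$

Thus $W+W'$ solves (2) for the sum of the leaf payoffs. Induction completes the proof. ∎

### B.2 The Bellman Function

For $z>0$ and $n\in\mathbb R$, write $W=\log z+s-n$. On $\Omega=\{W\le\eta\}$, define

$$
U(z,n)=\begin{cases}
(1-z)W,&\Omega_1:\ z\le\kappa,\ W\le0,\\[4pt]
\dfrac{ze^{(k-1)n}}{k-1}-\dfrac{e^{kn}}k,&\Omega_2:\ n\le0,\ 0\le W\le2s,\\[8pt]
\dfrac{(\kappa z)^k}{k-1}(\eta-W),&\Omega_3:\ z\le1/\kappa,\ 2s\le W\le\eta,\\[8pt]
(z-1)n+\dfrac{z-\kappa}{k-1},&\Omega_4:\ z\ge1/\kappa,\text{ or both }z\ge\kappa\text{ and }n\ge0.
\end{cases}
$$

These regions cover $\Omega$ and overlap only on their boundaries. The horizontal and vertical sections of $\Omega$ are intervals. Also put

$$
\phi_-(z)=(z-1)(\log z+s)+\frac{z-\kappa}{k-1},\qquad\phi_+(z)=\phi_-(z)-\eta(z-1).
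$$

Both functions have second derivative $1/z+1/z^2$. By (S1), $\phi_-$ and its derivative vanish at $\kappa$. Since $\eta=2s+S$, $\phi_+$ and its derivative vanish at $1/\kappa$. Both functions are therefore nonnegative. Let $\psi(z)=\phi_+(z)\mathbf 1\{z\ge1/\kappa\}$.

**Lemma B.1.** The function $U$ is well defined and has the following properties.

- **(a)** It is concave in $z$ for fixed $n$, and concave in $n$ for fixed $z$.
- **(b)** If $W=X-Y$ with $X\in[0,\eta]$ and $Y\ge0$, then $U(z,n)\ge(z-1)Y+\psi(z)$.
- **(c)** If $z\le1$, then $U(z,n)\le Kz^k$.
- **(d)** It is nondecreasing in $n$ on the set $W\ge s$.

*Proof.* **Separate concavity.** The first derivatives are as follows.

| Region | $U_z$ | $U_n$ |
|---|---|---|
| $\Omega_1$ | $-W+(1-z)/z$ | $z-1$ |
| $\Omega_2$ | $e^{(k-1)n}/(k-1)$ | $e^{(k-1)n}(z-e^n)$ |
| $\Omega_3$ | $(\kappa z)^{k-1}(\eta-W-1/k)$ | $(\kappa z)^k/(k-1)$ |
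| $\Omega_4$ | $n+1/(k-1)$ | $z-1$ |

The only nonzero pure second derivatives are

$$
\begin{aligned}
\Omega_1:&\quad U_{zz}=-1/z-1/z^2,\\
\Omega_2:&\quad U_{nn}=ke^{(k-1)n}(\kappa z-e^n),\\
\Omega_3:&\quad U_{zz}=(k-1)(\kappa z)^{k-1}(2s-W)/z.
\end{aligned}
$$

All are nonpositive. For $\Omega_2$, note that $W\le2s$ is equivalent to $\kappa z\le e^n$.

There are five interfaces. On four of them, substitution using (S1) shows that the values and both first derivatives agree:

| Interface | Substitution | Common value |
|---|---|---|
| $\Omega_1\cap\Omega_4$ | $z=\kappa,\ W=-n$ | $(\kappa-1)n$ |
| $\Omega_2\cap\Omega_4$ | $n=0$ | $(z-\kappa)/(k-1)$ |
| $\Omega_2\cap\Omega_3$ | $e^n=\kappa z,\ \eta-W=S$ | $S(\kappa z)^k/(k-1)$ |
| $\Omega_3\cap\Omega_4$ | $z=1/\kappa,\ \eta-W=S+n$ | $(S+n)/(k-1)$ |

On $\Omega_1\cap\Omega_2$, we have $z=\kappa e^n$ with $n\le0$, and both values are zero. Increasing $z$ crosses from $\Omega_1$ to $\Omega_2$. The slope does not increase, because

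$$
\frac{1-z}z\ge\frac1{k-1}\ge\frac{e^{(k-1)n}}{k-1}.
$$

Increasing $n$ crosses from $\Omega_2$ to $\Omega_1$. Again the slope does not increase, because $-(1-\kappa)e^{kn}\ge\kappa-1\ge z-1$. This proves (a).

**Majorization.** On $\Omega_4$,

$$
U=(1-z)W+\phi_-(z)=(z-1)(\eta-W)+\phi_+(z).\tag{S2}
$$

Suppose first that $z\le1$. Since $Y\ge\max\{0,-W\}$ and $\psi(z)=0$, it suffices to show $U\ge(1-z)\min\{0,W\}$. This is an equality on $\Omega_1$. It follows from $U\ge0$ on $\Omega_2\cup\Omega_3$, and from (S2) on $\Omega_4$.

Suppose next that $z\ge1$. Since $Y\le\eta-W$, it suffices to show

$$
U\ge(z-1)(\eta-W)+\psi(z).
$$

On $\Omega_4$ this follows from (S2). On $\Omega_3$ it follows from $(\kappa z)^k/(k-1)\ge z-1$, which is the tangent inequality at $z=1/\kappa$. For fixed $z\in[1,1/\kappa]$, the section of $\Omega_2$ is an interval in $n$ with endpoints in $\Omega_3$ and $\Omega_4$. The left side is concave in $n$ and the right side is affine, so the inequality extends to this interval. This proves (b).

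**Maximum and monotonicity.** For $z\le1$, the point $n=\log z$ lies in $\Omega_2$ and satisfies $U_n=0$. By concavity it maximizes $U(z,\cdot)$, with value $Kz^k$. This proves (c).

The condition $W\ge s$ means $z\ge e^n$. It excludes $\Omega_1$ and implies $z\ge1$ on $\Omega_4$. The derivative table then gives (d). ∎

### B.3 Proof of Theorem 3.1

**Upper bound.** Fix $\ell\ge1$. At each node set

$$
z_v=L_v/\ell,\qquad n_v=\log z_v+s-W_v.
$$

At a decision node, every child has the same $n$ as its parent, and the $\pi$-average of the children's $z$ is $z_v$. At a chance node, every child has the same $z$, and the average of their $n$ is $n_v$. By Lemma B.1(a), $U(z_v,n_v)$ is a supermartingale under $\pi$. Applying (b) at the leaves and (c) at the root gives

$$
\mathbb E_\pi\big[(L-\ell)Y+\ell\,\psi(L/\ell)\big]\le K\ell^{1-k}.\tag{S3}
$$

Drop the nonnegative $\psi$ term and minimize over $\ell$. The result is $\mathbb E_\pi[LY]\le\Psi(\mathbb E_\pi Y)$, which is the required bound.

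**The retry ladder.** For $N\ge1$ and $h\in(0,2s)$, construct nodes $o_0,v_1,o_1,\ldots,v_N,o_N$.

- At the chance node $o_{i-1}$, the episode ends with $(R,C)=(1,0)$ with probability $h/(S+h)$. Otherwise it moves to $v_i$.
- At the decision node $v_i$, the policy moves to $o_i$ with probability $(e^{2s-h}-1)/(e^{2s}-1)$. Otherwise it quits with $(R,C)=(0,0)$.

We call $o_N$ the hazard, and will always choose its payoff so that $W_{o_N}=2s$. Backward induction gives

$$
W_{v_i}=2s-h,\qquad W_{o_{i-1}}=\frac{h\eta+S(2s-h)}{S+h}=2s.
$$

The update therefore multiplies each retry probability by $e^h$. Before the update, the hazard is reached from $o_0$ with probability $g(h)^N$, where

$$
g(h)=\frac S{S+h}\cdot\frac{e^{2s-h}-1}{e^{2s}-1},\qquad-(\log g)'(0)=\frac{1+e^s}S=k.
$$

The function $g$ decreases continuously from one to zero on $[0,2s]$. Given $\delta\in(0,1)$, choose $h_N$ with $g(h_N)^N=\delta$. Then $h_N\to0$ and $Nh_N\to k^{-1}\log(1/\delta)$. The updated hazard probability satisfies

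$$
\delta e^{Nh_N}\longrightarrow\delta^\kappa.\tag{S4}
$$

For $\delta=1$, take $N=0$.

**Entry decision.** Add a root decision that enters $o_0$ with probability $1/(1+e^s)$ and otherwise quits with $(0,0)$. The root has soft value $s$, so the update multiplies the entry probability by $e^s$. Call this tree $G_N(\delta)$. By (S1) and (S4), its hazard probability is

$$
\frac{\delta}{kS}\ \text{ before the update},\qquad
\frac{\delta^\kappa}{(k-1)S}+o(1)\ \text{ after it},\tag{S5}
$$

as $N\to\infty$.

**Lower bound.** Give the hazard the payoff $R=1$, $C=S/(\eta\lambda)$, so that its soft value is $\eta-S=2s$. Put $y=\eta\lambda c$.

If $y\le1/k$, take $\delta=ky$. By (S5), the mean of $Y$ is $y$ before the update and tends to $\Psi(y)$ after it.

If $y>1/k$, take $\delta=1$ and add $y-1/k$ to $Y$ at every leaf. A constant shift does not affect the update. The mean of $Y$ changes from $y$ to $y-1/k+1/(k-1)=y+K$. ∎

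### B.4 Proof of Theorem 3.2

The ratio $\Psi(y)/y$ equals $(ky)^{-1/k}/\kappa$ for $y\le1/k$, and $1+K/y$ for $y\ge1/k$. It decreases strictly from infinity to one. By Theorem 3.1, a positive $\lambda$ is safe exactly when $\Psi(y)/y\le d/c$ at $y=\eta\lambda c$. Solving this inequality gives (5). By Lemma 2.1, an instance that is unsafe for one multiplier is unsafe for all smaller ones, including zero.

For the restricted cost class, it therefore suffices to treat $\lambda$ just below $\Lambda^\star(c)$.

- If $c\le\kappa d$, the largest cost in the construction is $S/(\eta\lambda)$. This is below $1/\Lambda^\star(c)$ for such $\lambda$, because $S<\eta$.
- If $c>\kappa d$, the largest cost is $c+1/((k-1)\eta\lambda)$. As $\lambda\uparrow\Lambda^\star(c)$, it tends to $c+k(d-c)<2d$.

A final chance node now replaces each cost by a $\{0,\bar C\}$-valued variable with the same mean. This changes neither the update nor the expected costs. ∎

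### B.5 Proof of Corollary 3.3

For the lower bound, use the ladder without the entry decision. Take $\delta=c$ and hazard payoff $(R,C)=(2s/\eta,1)$, and apply (S4).

For the upper bound, put $\xi=1/(k-1)$, so that $\kappa=1/(1+\xi)$. For $z\ge1/\kappa$, integrating $\psi''\ge1/z$ twice gives

$$
\psi(z)\ge z\log(\kappa z)-z+\frac1\kappa\ge\xi z-\frac{e^\xi-1}\kappa.
$$

The second step is the tangent inequality at $z=e^\xi/\kappa$. The last expression is nonpositive for $z\le1/\kappa$, so it bounds $\psi$ from below everywhere. Since $\psi\ge0$ and $C\in[0,1]$,

$$
\psi(z)\ge C\Big(\xi z-\frac{e^\xi-1}\kappa\Big).
$$

Insert this in (S3) with $Y=0$ and minimize over $\ell$. We obtain

$$
J^c(T_0\pi)\le(k-1)\Psi(Ac/k),\qquad A=\frac{(1+\xi)^2(e^\xi-1)}\xi.
$$

If $Ac\le1$, the right side is $(Ac)^\kappa$. If $Ac>1$, then $J^c(T_0\pi)\le1\le(Ac)^\kappa$ trivially. Finally, $(1+\xi)(1-e^{-\xi})/\xi\le2$ gives $A\le(1+\xi)e^{1+\xi}$. Hence $A^\kappa\le e^{1+1/e}<4$. ∎

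### B.6 Proof of Theorem 4.1

Let $r_F=\mathbb E_\mu[R\mid C=1]$ and set

$$
\lambda'=\frac{\lambda+1}w,\qquad\varepsilon=\frac S{\eta(\lambda+1)}<1,\qquad\delta=\min\{1,k\eta\lambda'c\}.
$$

In $G_N(\delta)$, make the hazard a chance node. With probability $\varepsilon$ it draws its payoff from $\mu(\cdot\mid C=1)$, and otherwise it pays $(1,0)$. At multiplier $\lambda+r_F$, its soft value is

$$
\eta\big(1-\varepsilon(1+\lambda)\big)=2s.
$$

So (S5) applies at that multiplier.

Let $\mu_G$ be the return law of this tree. The measure $w\mu_G$ puts mass at most $w$ on each of $(0,0)$ and $(1,0)$. Its remaining part is $\mu(\cdot\mid C=1)$ multiplied by

$$
\frac{w\varepsilon\delta}{kS}=\frac\delta{k\eta\lambda'}\le c.
$$

Hence $\mu-w\mu_G$ is a nonnegative measure. Add a root chance node that enters the tree with probability $w$, and otherwise draws a leaf from $(\mu-w\mu_G)/(1-w)$. The resulting instance has return law exactly $\mu$.

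By (S5), its updated cost at multiplier $\lambda+r_F$ tends to

$$
c+\frac1{\eta\lambda'}\Big(\frac{\delta^\kappa}{k-1}-\frac\delta k\Big)=\Phi(\lambda',c).
$$

By Lemma 2.1, the updated cost at multiplier $\lambda$ is at least as large. Safety thus requires $\lambda'\ge\Lambda^\star(c)$, that is, $\lambda\ge w\Lambda^\star(c)-1$. Sufficiency of $\Lambda^\star(c)$ is Theorem 3.2. ∎

### B.7 Proof of Theorem 4.2

**Feasibility.** Write $c_t=J^c(\pi_t)$. If $0<c_t<d$, strict monotonicity of $\Phi$ in $\lambda$ and $\theta>1$ give $c_{t+1}<d$. If $c_t=0$, then $C=0$ on every leaf and $c_{t+1}=0$.

Since $\Psi(y)\le y+K$, the multiplier $K/(\eta(d-c))$ is safe at $c$, and is therefore at least $\Lambda^\star(c)$. Consequently

$$
\lambda_t(d-c_t)\le\theta K_t/\eta_t.\tag{S6}
$$

**Reward guarantee.** Let $\Theta_t=\sum_{i<t}\eta_i$ and $\bar\lambda_t=\Theta_t^{-1}\sum_{i<t}\eta_i\lambda_i$. By Lemma 2.1, $\pi_t$ is a single update of $\pi_0$ with these parameters. Let $\pi^\star$ be optimal and put $D=\mathrm{KL}(p_{\pi^\star}\|p_{\pi_0})<\infty$. Comparing $\pi_t$ with $\pi^\star$ in (1) gives

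$$
J^\star-J^r(\pi_t)\le D/\Theta_t+\bar\lambda_t(d-c_t).\tag{S7}
$$

Suppose that $\liminf_t\bar\lambda_t(d-c_t)>\theta\limsup_tK_t/\eta_t$. By (S6), there are $0<a_1<a_2$ such that, for all large $t$,

$$
\lambda_t(d-c_t)\le a_1,\qquad\bar\lambda_t(d-c_t)\ge a_2.
$$

For these $t$,

$$
\bar\lambda_{t+1}=\bar\lambda_t+\frac{\eta_t}{\Theta_{t+1}}(\lambda_t-\bar\lambda_t)
\le\bar\lambda_t\Big(1-\Big(1-\frac{a_1}{a_2}\Big)\frac{\eta_t}{\Theta_{t+1}}\Big).
$$

The series $\sum_t\eta_t/\Theta_{t+1}$ diverges, because $\sum_{t=i}^{j-1}\eta_t/\Theta_{t+1}\ge1-\Theta_i/\Theta_j$ and $\Theta_j\to\infty$. Thus $\bar\lambda_t\to0$, which contradicts $\bar\lambda_t\ge a_2/d$. Together with (S7), this proves (7). Taking a constant stepsize and letting $\theta\downarrow1$ proves the upper bound in (6).

**A hard instance.** We construct two instances with the same return law. Safety in the second will prevent progress in the first. Put

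$$
u=S/\eta\in(0,1),\qquad r_\circ=1/(1+e^s).
$$

By (S1), $u(1-2r_\circ)=K/\eta$. Fix $0<\varepsilon<K/\eta$, and define $b>0$ by

$$
d/b=r_\circ+K/\eta-\varepsilon<1.
$$

In the first instance, the agent makes $H\ge2$ binary decisions $a_1,\ldots,a_H$. Chance then draws a uniform ordered pair of distinct indices $(I,I')$. The returns are

$$
R=a_I,\qquad C=b\big(ua_I+(1-u)a_{I'}\big).
$$

Every policy satisfies $J^c=bJ^r$, so $J^\star=d/b$.

Suppose the current decisions are independent Bernoulli$(r)$ variables, so that $J^r=r$. The soft value after the last decision is $\eta(1-\lambda b)\sum_ia_i/H$. The updated decisions are therefore again independent and identically distributed, with log-odds increased by

$$
\eta(1-\lambda b)/H.\tag{S8}
$$

The current return law, denoted $\mu_r$, is that of $\big(B,\ b(uB+(1-u)B')\big)$ for independent Bernoulli$(r)$ variables $B,B'$. It does not depend on $H$.

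**An indistinguishable instance.** The law $\mu_r$ also arises when the policy chooses $B$ in a single decision and chance then draws $B'$. In this instance, the multiplier $1/b$ raises the log-odds of $B$ by $\eta(1-u)=2s$. At $r=r_\circ$, the mean of $B$ becomes $1-r_\circ$, and the cost becomes

$$
b\big(r_\circ+u(1-2r_\circ)\big)=d+b\varepsilon>d.
$$

By continuity, there is $\rho\in(0,r_\circ)$ such that the updated cost exceeds $d$ for all $r\in[r_\circ-\rho,r_\circ]$. For these $r$, the current cost $br$ is below $d$. By Lemma 2.1, every admissible response must therefore satisfy $\Lambda(\mu_r)>1/b$ on this interval.

**Conclusion.** Return to the first instance. Take $H\ge\max\{2,\eta/(4\rho)\}$ and start at $r=r_\circ$. By (S8), $r$ decreases whenever it lies in $[r_\circ-\rho,r_\circ]$. Below that interval it increases by at most $\eta/(4H)\le\rho$, since the logistic function is $1/4$-Lipschitz. Hence $J^r(\pi_t)\le r_\circ$ for all $t$, and $\mathrm{Loss}(\Lambda)\ge K/\eta-\varepsilon$. Let $\varepsilon\downarrow0$. ∎

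### B.8 Proof of Proposition 4.3

**Accumulated values.** In this proof, let $W=\sum_{j<M}\eta_jV^j$, and let $L$ be the likelihood ratio of $\pi^M$ to $\pi$. Then $W\le\eta$, $W=X-Y$ at leaves, and $W$ averages at chance nodes. At a decision node,

$$
\pi^M(v'|v)=\pi(v'|v)e^{W_{v'}-\overline W_v},\qquad
\overline W_v=\sum_{j<M}\log\sum_{v'}\pi^j(v'|v)e^{\eta_jV^j_{v'}}.
$$

Jensen's inequality and $V^j\le1$ give $W_v\le\overline W_v\le\eta$.

Each exponential tilt increases the average of $V^j$ over the children of a node. Backward induction then gives $V^{j+1}\ge V^j$. Writing $Z_v=\mathbb E_\pi[Y\mid v]$ and $Z_v^+=\mathbb E_{\pi^M}[Y\mid v]$, we obtain

$$
-Z_v\le\eta V^0_v\le W_v\le\eta V_v^M\le\eta-Z_v^+.\tag{S9}
$$

**Additive bound.** At a leaf, $\log L$ is at most the sum of the increments of $W$ over decision edges. Hence

$$
\mathrm{KL}(p_{\pi^M}\|p_\pi)\le\mathbb E_{\pi^M}[X-Y]-W_{\rm root}\le\mathbb E_{\pi^M}[X-Y]-\mathbb E_\pi[X-Y].
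$$

Let $\Delta$ be the total variation distance between the two leaf laws. Pinsker's inequality gives $y^+-y\le\eta\Delta-2\Delta^2\le\eta^2/8$.

**Power bound.** Use the function $U$ and the constants $k_a,K_a$ associated with $s_a$. Its stepsize parameter is $\eta_a=2s_a+2\sinh s_a=\eta+a+s_a$. For $\ell\ge1$, set

$$
\widetilde W_v=W_v+a+s_a,\qquad z_v=L_v/\ell,\qquad n_v=\log z_v+s_a-\widetilde W_v.
$$

Stop at the first node $\sigma$ that is a leaf or has $Z_\sigma>a$. Before stopping, (S9) gives $\widetilde W_v\ge s_a$.

At a decision node, all children have second coordinate $n'=n_v-(\overline W_v-W_v)\le n_v$, and their $z$ averages to $z_v$. By Lemma B.1(a) and (d), the average of $U$ over the children is at most $U(z_v,n')\le U(z_v,n_v)$. Chance nodes are handled by (a). Therefore, by (c),

$$
\mathbb E_\pi U(z_\sigma,n_\sigma)\le K_a\ell^{-k_a}.
$$

If $\sigma$ is a leaf, then $Z_\sigma=Z_\sigma^+=Y$, and (b) gives $z_\sigma Z_\sigma^+\le U+Z_\sigma$. Otherwise $Z_\sigma>a$. Apply (b) to the decomposition $\widetilde W_\sigma=\eta_a-(\eta-W_\sigma)$ and use (S9):

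$$
z_\sigma Z^+_\sigma\le z_\sigma(\eta-W_\sigma)\le U+\eta-W_\sigma\le U+(1+\eta/a)Z_\sigma.
$$

Since $\mathbb E_\pi[L_\sigma Z_\sigma^+]=y^+$ and $\mathbb E_\pi Z_\sigma=y$, taking expectations gives

$$
y^+\le\ell(1+\eta/a)y+K_a\ell^{1-k_a}.
$$

Minimizing over $\ell$ proves the power bound.

**Converse.** Fix an instance and $\lambda$. Let $W^t$ solve (2) with leaf payoff $t(R-\lambda C)$, and let $\pi[W]$ be the policy proportional to $\pi(v'|v)e^{W_{v'}}$. Differentiating (2) gives

$$
\partial_tW^t_v=\mathbb E_{\pi[W^t]}[R-\lambda C\mid v],\qquad W^0=0.
$$

This is a finite-dimensional differential equation with a smooth bounded right side. The accumulated NPG values are its Euler scheme. With $\eta_j=\eta/M$, it follows that $\pi^M\to T_\lambda\pi$ as $M\to\infty$. Theorem 3.1 now gives the lower bound. ∎
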